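# A short proof of finite termination of a two-level domain decomposition algorithm for the linear complementarity problem with an M-matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the two-level domain decomposition algorithm of Xie, Sun and Zeng solves a linear complementarity problem with a nonsingular $M$-matrix in finitely many iterations. As in their theorem, the algorithm starts from a supersolution and a subsolution, and subproblems are solved exactly. A comparison principle shows that the inner level never affects the outer iterates, which are therefore those of the classical active set method. In particular, a problem with $n$ unknowns requires at most $n$ iterations.

## 1 Introduction

Let $b\in R^n$, and let $A$ be a nonsingular $M$-matrix, that is, $a_{ij}\le 0$ for $i\ne j$ and $A^{-1}\ge 0$. With $F(u)=Au+b$, the linear complementarity problem (LCP) asks for $u\in R^n$ satisfying

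$$u\ge 0,\qquad F(u)\ge 0,\qquad u^TF(u)=0. \tag{1.1}$$

Active set methods reduce (1.1) to a sequence of linear systems. Chandrasekaran [1] obtained finite termination by showing that the set of free indices only grows. Closely related arguments apply to the primal-dual active set strategy [2], to piecewise linear systems [3] and to policy iteration [4–6]. Two-level Schwarz methods [7, 8] instead approximate the coincidence set from inside and from outside, and use both approximations to choose the subdomains.

Xie, Sun and Zeng [9] combined the two approaches. The inner level of their algorithm is an additive Schwarz iteration. The outer level is an active set iteration in which every index where the inner iterate vanishes is also made active. Their main result [9, Theorem 3.4] is that the algorithm stops at the solution after finitely many iterations. The single-level results above do not directly give this, because each level supplies index sets to the other.

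The proof in [9] is the only one we know. It draws on extremal characterizations of the solution and on the convergence theorem for the additive Schwarz method. Three further lemmas then establish that both sequences are monotone and that both families of index sets are nested. Two of its intermediate assertions fail in general (see Example 4.1).

Our proof rests on one observation: an index freed by the outer level is one where the solution is positive. Hence the inner iterates stay above the solution, and every index they make active is active already. The only fact needed about the inner iterates is the inequality $u^k\ge u$. Their monotonicity, the sign of their residuals, the nesting of their zero sets and Schwarz convergence theory play no part.

The ingredients are classical. Lemma 2.1 is the discrete comparison principle, proved by a standard device from the theory of $M$-functions (cf. [10]). Lemma 3.1 is essentially Chandrasekaran's argument, and [6, Lemma 3.4 and Theorem 4.1] uses the two in a similar way for a single-level method. What we add is the reduction of the two-level algorithm to that setting, and the resulting iteration bound. No outside result is assumed.

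Section 2 contains the comparison principle and the algorithm. Section 3 proves the theorem, and Section 4 gives two examples.

## 2 Preliminaries and the two-level algorithm

Let $N=\{1,\dots,n\}$. Inequalities, minima and maxima of vectors are componentwise. Since the off-diagonal entries of $A$ are nonpositive,

$$x\le y \ \text{ and } \ x_i=y_i \quad\Longrightarrow\quad F_i(x)\ge F_i(y). \tag{2.1}$$

**Lemma 2.1** *If for each $i\in N$ we have $x_i\le y_i$ or $F_i(x)\le F_i(y)$, then $x\le y$.*

*Proof* Put $z=\max(x,y)$. If $x_i\le y_i$, then $z_i=y_i$, and (2.1) gives $F_i(z)\le F_i(y)$. Otherwise $z_i=x_i$, and $F_i(z)\le F_i(x)\le F_i(y)$. Thus $A(y-z)\ge0$, and $A^{-1}\ge 0$ yields $y\ge z\ge x$. □

Taking $x=0$ and $y$ supported on $J\subseteq N$ shows that $A_{JJ}\,y_J\ge0$ implies $y_J\ge 0$. So every principal submatrix $A_{JJ}$ is again a nonsingular $M$-matrix.

For $v\in R^n$, the vectors $G_J(v)$ and $T_J(v)$ agree with $v$ outside the subdomain $J$. On $J$ they are determined by

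$$y=G_J(v):\quad F_J(y)=0,\qquad\qquad y=T_J(v):\quad \min\{y_J,F_J(y)\}=0. \tag{2.2}$$

The first problem is a nonsingular linear system. The second is an LCP with matrix $A_{JJ}$, so it has a unique solution by Lemma 3.2 below, whose proof does not involve $T_J$.

The sets of supersolutions and subsolutions are

$$S=\{v\ge0: F(v)\ge0\},\qquad U=\{v\ge 0:\min\{v,F(v)\}\le0\}.$$

The solutions of (1.1) are exactly the elements of $S\cap U$. We also write

$$O(v)=\{i\in N: v_i=0,\ F_i(v)\ge0\},\qquad L(v)=N\setminus O(v).$$

Note that $F_i(v)\le0$ whenever $v\in U$ and $i\in L(v)$.

The following is Algorithm 2.2 of [9], with the initial subsolution $w$ labelled $w^{-1}$.

**Algorithm 2.1** (Two-level domain decomposition) Throughout, $I^k=\{i:u^k_i=0\}$, and $w^k$ is the solution of

$$\begin{cases} w^k_i=0, & i\in I^k\cup O(w^{k-1}),\\ F_i(w^k)=0, & \text{for all other } i.\end{cases} \tag{2.3}$$

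1. Take $u^0\in S$ and $w^{-1}=w\in U$. Compute $w^0$ and set $k=0$.
2. Put $L^k=L(w^k)$, choose an overlap $H^k\subseteq L^k$, and put $\hat C^k=\big(N\setminus(I^k\cup L^k)\big)\cup H^k$.

   (a) *Inner level.* Compute
   $$u^{k,1}=T_{\hat C^k}(u^k),\qquad u^{k,2}=G_{L^k}(u^k),\qquad u^{k+1}=\min(u^{k,1},u^{k,2}).$$

   (b) *Outer level.* Compute $w^{k+1}$. If $F(w^{k+1})\ge0$, return $w^{k+1}$. Otherwise increase $k$ by one and repeat step 2.

An *iteration* is one execution of step 2.

## 3 The convergence of Algorithm 2.1

Let $\Phi(v)=G_{L(v)}(0)$ denote the ordinary active set step. Thus $z=\Phi(v)$ satisfies $z_i=0$ on $O(v)$ and $F_i(z)=0$ on $L(v)$.

**Lemma 3.1** *Let $v\in U$ and $z=\Phi(v)$. Then $v\le z$, $z\in U$, and $z_i>0$ for all $i\in L(v)$. If $z$ does not solve (1.1), then $L(v)\subsetneq L(z)$.*

*Proof* We have $v_i=0=z_i$ on $O(v)$ and $F_i(v)\le 0=F_i(z)$ on $L(v)$. Lemma 2.1 gives $z\ge v\ge0$. Since $z_iF_i(z)=0$ for every $i$, it follows that $z\in U$.

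If $z_i=0$ for some $i\in L(v)$, then $v_i=0$, and $F_i(v)\ge F_i(z)=0$ by (2.1). This puts $i$ in $O(v)$, a contradiction. So $z$ is positive on $L(v)$, and $L(v)\subseteq L(z)$. If $z$ is not a solution, then $F_i(z)<0$ for some $i$, and this index lies in $L(z)\setminus L(v)$. □

**Lemma 3.2** *Problem (1.1) has a unique solution $u$, and $u\le y$ for all $y\in S$. Moreover, with $N^+=\{i:u_i>0\}$,*

$$L(v)\subseteq N^+\quad\text{for all } v\in U. \tag{3.1}$$

*Proof* Subsets of $N$ cannot grow forever, so by Lemma 3.1, iterating $\Phi$ from $0\in U$ produces a solution $u$. For $v\in U$ and $y\in S$, each index satisfies $v_i=0\le y_i$ or $F_i(v)\le0\le F_i(y)$. Hence $v\le y$ by Lemma 2.1. As solutions belong to $S\cap U$, this gives uniqueness and $v\le u\le y$. In particular $u\ge\Phi(v)$, which is positive on $L(v)$. □

**Theorem 3.3** *Let $A$ be a nonsingular $M$-matrix and $b\in R^n$. For any $u^0\in S$, any $w\in U$ and any overlaps $H^k\subseteq L^k$, the outer iterates of Algorithm 2.1 satisfy $w^k=\Phi(w^{k-1})$. The algorithm stops after at most*

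$$\max\{1,\ |N^+|-|L(w)|\}\le n$$

*iterations and returns the solution $u$ of (1.1).*

*Proof* We show by induction that

$$u^k\ge u\qquad\text{and}\qquad w^{k-1}\in U. \tag{3.2}$$

This holds for $k=0$ by Lemma 3.2. Suppose it holds for some $k$. By (3.1), $u^k$ is positive on $L(w^{k-1})$, that is, $I^k\subseteq O(w^{k-1})$. Thus $I^k$ can be deleted from (2.3), and $w^k=\Phi(w^{k-1})\in U$. By (3.1) again, $L^k\subseteq N^+$.

Let $y$ be either $u^{k,1}$ or $u^{k,2}$, and let $J$ be its subdomain.

- If $i\notin J$, then $y_i=u_i^k\ge u_i$.
- If $i\in J\cap N^+$, then $F_i(y)\ge0=F_i(u)$.
- If $i\in J\setminus N^+$, then $J\neq L^k$, so $y=u^{k,1}$ and $y_i\ge0=u_i$.

Lemma 2.1 gives $y\ge u$. Hence $u^{k+1}\ge u$, and the induction is complete.

Since $w^k\in U$, the test $F(w^k)\ge0$ succeeds exactly when $w^k=u$. Suppose that an $m$th iteration is performed, with $m\ge2$. Then none of $w^1,\dots,w^{m-1}$ equals $u$. Neither does $w^0$, because $\Phi(u)=u$. Lemma 3.1 and (3.1) now give

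$$L(w)\subsetneq L^0\subsetneq\dots\subsetneq L^{m-1}\subseteq N^+,$$

so $m\le |N^+|-|L(w)|$. □

**Remark 3.1** The two-sided monotonicity asserted in [9] was not needed, but it follows easily. Lemma 3.1 gives $w^k\le w^{k+1}$. For the inner level, suppose $u^k\in S$, and let $y$ and $J$ be as above. Each index satisfies $y_i=u^k_i$, $y_i=0$ or $F_i(y)=0$, so $y\le u^k$ by Lemma 2.1. Then $F(y)\ge0$, on $J$ by (2.2) and outside $J$ by (2.1). Every component of $u^{k+1}$ agrees with that of one such $y\ge u^{k+1}$, so (2.1) gives $F(u^{k+1})\ge0$. With (3.2), we obtain $u^{k+1}\in S$ and

$$w^k\le w^{k+1}\le u\le u^{k+1}\le u^k.$$

## 4 Examples

**Example 4.1** (The bound is attained) Let $n\ge3$, $A=\operatorname{tridiag}(-1,2,-1)$, $b=(-1,0,\dots,0)^T$ and $w=0$. Then $L(w)=\{1\}$. For any $u^0\in S$, Theorem 3.3 and direct substitution give

$$w^k_i=\max\Big\{0,\ 1-\frac{i}{k+2}\Big\},\qquad 0\le k\le n-1.$$

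Indeed, for $k\le n-2$ the only nonzero component of $F(w^k)$ is $F_{k+2}(w^k)=-1/(k+2)$, so $L^k=\{1,\dots,k+2\}$. The algorithm takes exactly $n-1=|N^+|-|L(w)|$ iterations. This advance by one node per step is familiar from policy iteration [5].

Here $u>0$, so every $I^k$ is empty. The proof of [9, Theorem 3.4] asserts that $I^{k+1}\setminus I^k\neq\emptyset$ whenever the stopping test fails, which is not so in this example. The proof of [9, Lemma 3.2] asserts that any $i\in L^0$ with $w^0_i=0$ belongs to $I^0$, which fails for $i=2$. The conclusions of both results remain valid by Section 3.

**Example 4.2** (Finite termination concerns the outer sequence) Take

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad b=\begin{pmatrix}-2\\1\end{pmatrix},\qquad u^0=\begin{pmatrix}2\\1\end{pmatrix},\qquad w=0,\qquad H^k=\emptyset.$$

Then $w^0=w^1=u=(1,0)^T$, and the algorithm stops after one iteration. If it is allowed to continue, then $L^k=\{1\}$, $\hat C^k=\{2\}$ and $u^k=u+2^{-k}(1,1)^T$ for all $k$. So the inner iterates need not reach $u$. Finite convergence, here as in [9], refers to the returned vector $w^{k+1}$.

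**Concluding remark** For a nonsingular $M$-matrix and exact subproblem solutions, the outer iterates of Algorithm 2.1 do not depend on $u^0$ or on the overlaps. The inner level supplies upper bounds for the solution, but omitting it, together with $I^k$ in (2.3), changes neither the output nor the number of iterations. We make no claim about inexact solves.
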